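# Chaos and the Almost Sure Convergence Rate of a Hybrid Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the hybrid algorithm of Censor, Gibali, Reich and Sabach converges after one of its iterates has been displaced. We answer this for zero operators, relaxation parameter 1/2, and one compact convex set in the plane whose boundary is smooth and positively curved near the solution. Let $\kappa$ be the curvature at the solution times the distance from the starting point to the set. The undisturbed algorithm halves its error at each step. After almost every small displacement of a late iterate, followed by exact steps, the root convergence factor exists and depends only on $\kappa$. It equals $\max\{1/2,\kappa\}$ for $\kappa\le(1+\sqrt{33})/8$. For every larger $\kappa$ the rescaled iterates are chaotic. As $\kappa\to\infty$ the factor is $1-(c_*+o(1))/\sqrt\kappa$, where $c_*=0.1379\ldots$ is given in closed form, whereas the worst admissible restart has factor $1-\Theta(1/\kappa)$.

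**Keywords:** Best approximation · Expanding map · Haugazeau's method · Invariant density · Rate of convergence

**MSC:** 47J25 · 65K15 · 37E05 · 90C25

## 1 Introduction

This paper concerns a question raised by a numerical table in [5]. That work solves the Common Solutions to Variational Inequalities Problem by repeatedly projecting the starting point $x^1$ onto an intersection of half-spaces. For one set $K$, the zero operator and relaxation parameter $1/2$, its step is $x\mapsto Q(x)$, where

$$
\begin{aligned}
C(x)&=\{z:\|z-P_K(x)\|\le\|z-x\|\},\\
W(x)&=\{z:\langle x-x^1,z-x\rangle\ge0\},\\
Q(x)&=P_{C(x)\cap W(x)}(x^1).
\end{aligned}\tag{1.1}
$$

Here $P$ denotes the metric projection. With $p=P_K(x^1)$, the exact iterates are $x^n=p+2^{1-n}(x^1-p)$.

**Problem 1.1** *Replace one iterate by a nearby point, keep $x^1$ fixed, and continue to apply $Q$. At what rate does the new sequence converge to $p$?*

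**Example 1.2** In [5, Case 4.2] the starting point is $(3,3)$ and the only active set is the unit disc. The exact iterates lie on the diagonal. The computed ones, listed in [5, Table 2], leave it with alternating sign and growing amplitude, and the tenth is farther from $p$ than the ninth.

We solve Problem 1.1 for almost every small displacement of a sufficiently late iterate, when $K\subset\mathbb R^2$ is compact and convex, with a smooth, positively curved boundary near $p$. The answer depends only on $\kappa$, the curvature at $p$ multiplied by $\|x^1-p\|$. The factor $1/2$ survives precisely when $\kappa\le1/2$. The motion remains regular up to

$$\kappa_*:=(1+\sqrt{33})/8=0.843\ldots,$$

and is chaotic for every $\kappa>\kappa_*$. By this we mean that the rescaled iterates follow a map with an expanding iterate, and that the ratios of successive distances to $K$ have an absolutely continuous limiting distribution. Example 1.2 has $\kappa=3\sqrt2-1$.

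Chaotic orbits are slower than the exact orbit, but for large $\kappa$ they are much faster than the worst case. The slowest admissible orbits need on the order of $\kappa$ steps per digit of accuracy. Almost all orbits near $p$ need only on the order of $\sqrt\kappa$.

Subsection 1.1 discusses earlier work, and Section 2 collects facts about interval maps. Section 3 states the theorem and proves it in seven claims. Section 4 treats balls and several sets, and returns to the table.

### 1.1 Relation with previous work

1. Steps of the form (1.1) go back to Haugazeau [8]. Their strong convergence was developed by Solodov and Svaiter [18], Bauschke and Combettes [3], and Nakajo and Takahashi [14], whose CQ method includes (1.1). Madariaga [13] gives a stochastic version. These convergence theorems do not determine the rate in Problem 1.1.

2. Pang [15] proves an $O(1/n)$ estimate for a generalization of Haugazeau's method under a linear metric inequality. For the related conditional gradient method, Levitin and Polyak [11] obtain linear convergence from curvature. Our bound for all orbits is of the latter kind. The contributions here are the exact almost sure rate, the threshold $\kappa_*$ and the square-root law, for which we know of no precedent among hybrid methods.

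3. Studying a convergent algorithm through its rescaled dynamics is an idea of Akaike [1], developed by Pronzato, Wynn and Zhigljavsky [16]. See [17] for recent work on irregular convergence of nonlinear GMRES. Van den Doel and Ascher [7] give numerical evidence that several fast gradient methods are chaotic. Altschuler and Parrilo [2] obtain square-root acceleration from random step sizes. The step (1.1) contains no random or tuned parameter.

4. Our ergodic tools come from Lasota and Yorke [10] and Li and Yorke [12]. We also use the growth-lemma technique for unstable curves (see [6]). Keller [9] showed that a periodic turning point can make an invariant density unstable under perturbation, which is why turning points receive a special weight in Claim 3.7.

## 2 Preliminaries

We write *acip* for an absolutely continuous invariant probability measure.

**Theorem 2.1** ([10, 12]; see also [4]) *Let $f$ be a self-map of a compact interval with finitely many monotone branches, each $C^2$ up to its endpoints. Suppose that $\inf|(f^\ell)'|>1$ for some $\ell$. Then $f$ has finitely many ergodic acips. Each has a density of bounded variation and is equivalent to Lebesgue measure on a finite union of intervals. Almost every orbit is equidistributed with respect to one of them. If $\ell=1$ and there are only two branches, the acip is unique.*

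For $\kappa>0$, let $m(s)=s$ when $|s|\le1$ and $m(s)=1/s$ otherwise. Define

$$
q(s)=\Big(\frac12+\frac\kappa4m(s)^2\Big)^{1/2},\qquad f(s)=\frac{s-(1+\kappa)m(s)}{q(s)}.\tag{2.1}
$$

The map $f$ is odd and continuous. It decreases on $[-1,1]$ and increases on each outer branch. Throughout, $t=s^2$. Direct calculation gives $f(s)^2=F(t)$ and $|f'(s)|=J(t)/q(s)^3$, where

$$
F(t)=\begin{cases}\dfrac{4\kappa^2t}{2+\kappa t},&t\le1,\\[2mm]\dfrac{4(t-1-\kappa)^2}{2t+\kappa},&t\ge1,\end{cases}
\qquad
J(t)=\begin{cases}\dfrac\kappa2,&t<1,\\[2mm]\dfrac{t+1+2\kappa}{2t},&t>1.\end{cases}\tag{2.2}
$$

Put $T=F(1)=4\kappa^2/(2+\kappa)$. Then $T<4\kappa$, and $T>1$ if and only if $\kappa>\kappa_*$.

The fixed points $t_-<M$ of the second formula for $F$ are the roots of $2t^2-(8+9\kappa)t+4(1+\kappa)^2$. Thus

$$
M=\tfrac14\Big(8+9\kappa+\sqrt{49\kappa^2+80\kappa+32}\Big)\in(4\kappa+3.4,\ 4\kappa+3.5).
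$$

Set $b=2+2\kappa-M/2\in(1/4,\,3/10)$.

**Lemma 2.2** *(i) For $0\le t<M$,*

$$
\Gamma(t):=q(s)^2\,\frac{M-F(t)}{M-t}=\begin{cases}\dfrac{2M+\kappa(M-4\kappa)t}{4(M-t)},&t\le1,\\[2mm]1-b/t,&t\ge1.\end{cases}\tag{2.3}
$$

*This function is increasing, $1/2\le\Gamma\le1-b/M$, and $\Gamma(1)<3/4$.*

*(ii) If $\max\{1,T\}<\tau<M$, then $\max_{[0,\tau]}F<\tau$.*

*(iii) If $\kappa>\kappa_*$, then $1<t_-<\min\{T,1+\kappa\}$. Moreover, there is an interval $I=[-S,S]$ with $T<S^2<4\kappa$ and $f(I)\subset[-\sqrt T,\sqrt T]$.*

**Proof.** The quadratic $M(2t+\kappa)-4(t-1-\kappa)^2$ vanishes at $M$, and its roots sum to $M+b$. It therefore equals $4(M-t)(t-b)$. Together with (2.2), this gives (i).

The function $F$ increases on $[0,1]$ and is convex on $[1,\infty)$, where $F(t)<t$ exactly when $t_-<t<M$. If $T\le1$, it follows that $t_-\le1$. If $T>1$, then $F$ decreases from $T$ to $0$ on $[1,1+\kappa]$, so $1<t_-<\min\{T,1+\kappa\}$ and $F(T)<T$. Since $\max_{[0,\tau]}F=\max\{T,F(\tau)\}$ for $\tau\ge1$, both (ii) and (iii) follow. ■

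## 3 The algorithm and its rate

The hybrid method relies on the inclusion $K\subset W(x)$. We therefore call a point *admissible* if it belongs to

$$\Omega=\{x:\langle x-x^1,z-x\rangle>0\text{ for all }z\in K\}.$$

For compact $K$ and $x^1\notin K$, this set is open and contains all exact iterates $x^n$ with $n\ge2$.

**Algorithm 3.1**

**Initialization:** *Choose a restart point $u^0\in\Omega$.*

**Iterative step:** *Set $u^{n+1}=Q(u^n)$, with $Q$ as in (1.1).*

**Condition 3.2** *The set $K\subset\mathbb R^2$ is compact and convex, and $x^1\notin K$. Near $p=P_K(x^1)$ its boundary is a $C^\infty$ curve, with curvature $\kappa/\|x^1-p\|>0$ at $p$.*

**Theorem 3.3** *There is a function $\rho:(0,\infty)\to[1/2,1)$ with the following properties. Whenever Condition 3.2 holds, $p$ has a neighborhood $U$ such that, for almost every $u^0\in\Omega\cap U$,*

$$\lim_{n\to\infty}\|u^n-p\|^{1/n}=\rho(\kappa),$$

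*and the ratios $R_n=\operatorname{dist}(u^{n+1},K)/\operatorname{dist}(u^n,K)$ behave as in (i) and (ii).*

*(i) If $\kappa\le\kappa_*$, then $\rho(\kappa)=\max\{1/2,\kappa\}$ and $R_n\to\max\{1/2,\kappa^2\}$.*

*(ii) If $\kappa>\kappa_*$, then an iterate of $f$ is expanding on $I$, and*

$$\rho(\kappa)=\exp\int\log q\,d\nu>1/\sqrt2$$

*for every acip $\nu$ of $f|_I$. The empirical distributions of $(R_n)$ converge to the image of $\nu$ under $q^2$, which is absolutely continuous.*

*(iii) We have $\lim_{\kappa\to\infty}\sqrt\kappa\,(1-\rho(\kappa))=c_*$, where*

$$
c_*=\frac1\pi\left(1-\sqrt{\tfrac73}\arctan\sqrt{\tfrac37}+\sqrt{\tfrac27}\operatorname{artanh}\sqrt{\tfrac27}\right)=0.1379\ldots.
$$

*(iv) For every $u^0\in\Omega$,*

$$\limsup_{n\to\infty}\|u^n-p\|^{1/n}\le1-\frac1{32(1+\kappa)}.$$

*If $\kappa>\kappa_*$, there are $u^0\in\Omega$ arbitrarily close to $p$ for which the limit exists and exceeds $1-1/(1+\kappa)$.*

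**Proof.** After a similarity we may take $x^1=0$ and $p=(1,0)$. Let $D$ be the signed distance to $\partial K$, positive outside $K$. Put $e=-\nabla D$, and let $e^\perp$ be its rotation by $\pi/2$. Let $\theta$ be the signed angle from $e(x)$ to $x$.

At $p$ we have $\nabla D=(-1,0)$ and $\nabla\theta=(0,1+\kappa)$, so $(\theta,D)$ are smooth local coordinates. Outside $K$, set

$$\varepsilon=\sqrt{D/2},\qquad s=\theta/\varepsilon.$$

Near $p$ this gives

$$\|x-p\|\asymp|\theta|+\varepsilon^2.\tag{3.1}$$

A subscript $n$ indicates a value at $u^n$, and a subscript $+$ a value at $Q(x)$.

**Claim 3.4** *We have $Q(\Omega)\subset\Omega$, and every orbit in $\Omega$ converges to $p$. Orbits starting near $p$ remain near $p$, where $\Omega$ is described by $\varepsilon>0$ and $s^2<4\kappa+o(1)$.*

*For bounded $s$ and small $\varepsilon$, the map $Q$ has three branches, separated by smooth curves $s=\pm1+O(\varepsilon)$. Each extends smoothly across these curves and across $\varepsilon=0$, and*

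$$s_+=f(s)+O(\varepsilon),\qquad\varepsilon_+=\varepsilon\,(q(s)+O(\varepsilon)).\tag{3.2}$$

*Near $p$, preimages in $\Omega$ of null sets are null.*

**Proof.** Let $x\in\Omega$. Then $\cos\theta>0$, and $K$ lies in the interiors of both $W(x)$ and

$$C(x)=\{z:\langle z-x,e\rangle\ge\varepsilon^2\}.$$

The nonzero vector $Q(x)$ is a nonnegative combination of the inward normals of the active constraints. Hence $Q(x)\in\Omega$. Since $p$ and $Q(x)$ belong to $W(x)$,

$$\|x-p\|^2\le1-\|x\|^2,\qquad\|Q(x)\|^2\ge\|x\|^2+\varepsilon^4.$$

So orbits starting near $p$ stay near $p$. On every orbit $\varepsilon_n\to0$ and $\|u^n\|\le1$, which forces $u^n\to p$.

The projection of $0$ onto $C(x)$ is $(\|x\|\cos\theta+\varepsilon^2)e$. It belongs to $W(x)$ exactly when $\|x\|\sin^2\theta\le\varepsilon^2\cos\theta$. Otherwise both constraints are active. Consequently,

$$Q(x)=x+\varepsilon^2e-\delta e^\perp,\tag{3.3}$$

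where $\delta$ is whichever of $\|x\|\sin\theta$ and $\varepsilon^2\cot\theta$ has the smaller modulus, and $\delta=0$ if $\theta=0$.

At $x+\varepsilon^2e$ the distance is $\varepsilon^2$ and the normal is still $e$. Taylor's formula in $\delta$ therefore gives

$$
2\varepsilon_+^2=\varepsilon^2+\tfrac12a_1\delta^2,\qquad
\theta_+=\arctan\frac{\|x\|\sin\theta-\delta}{\|x\|\cos\theta+\varepsilon^2}-a_2\delta,\tag{3.4}
$$

where $a_1,a_2$ are smooth functions of $(x,\delta)$, both equal to $\kappa$ at $(p,0)$.

Substitute $\theta=\varepsilon s$. The two expressions for $\delta/\varepsilon$ are smooth (the second for $s\ne0$), and they equal $s$ and $1/s$ at $\varepsilon=0$. The switching equation, divided by $\varepsilon^2$, becomes $s^2=1$ there. This proves (3.2) and the description of the branches. Their Jacobians at $\varepsilon=0$ equal $f'q\ne0$.

Finally, consider the boundary line $r\mapsto x+r(\tan\theta\,e-e^\perp)$ of $W(x)$. On it, $D$ is convex, with value $2\varepsilon^2$ and derivative $-\tan\theta$ at $r=0$. Its second derivative is $\kappa+o(1)$ near $p$. Its minimum is thus $2\varepsilon^2-(1+o(1))\theta^2/(2\kappa)$, and $x\in\Omega$ means that this minimum is positive. This describes $\Omega$ near $p$. In particular $s$ is bounded there, so the branches are local diffeomorphisms, and the last assertion follows. ■

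Choose $U$ so that orbits from $\Omega\cap U$ remain where this local description holds.

**Claim 3.5** *Every orbit satisfies $\limsup s_n^2\le\max\{1,T\}$ and the upper bound in (iv).*

**Proof.** By Claim 3.4, $\tau=\limsup s_n^2$ satisfies $\tau\le4\kappa$ and $\tau\le\max_{[0,\tau]}F$. Lemma 2.2(ii) gives the first assertion.

For $V=\varepsilon^2(M-s^2)$, equations (2.3) and (3.2) give

$$V_+/V=\Gamma(s^2)+O(\varepsilon).\tag{3.5}$$

By (3.1), $\|u^n-p\|=O(\sqrt{V_n})$. It remains to note that $\sqrt{1-b/M}\le1-1/(32(1+\kappa))$. ■

**Claim 3.6** *Assertion (i) holds.*

**Proof.** Outside a null set of restart points, $\theta_n\ne0$ for all $n$. Since $\limsup s_n^2\le1$, the rule for $\delta$ gives $\delta_n/\theta_n\to1$. By (3.4),

$$\theta_{n+1}/\theta_n\to-\kappa,\qquad\varepsilon_{n+1}^2=\tfrac12\varepsilon_n^2+(\tfrac\kappa4+o(1))\theta_n^2.$$

Hence

$$s_{n+1}^{-2}=\Big(\frac1{2\kappa^2}+o(1)\Big)s_n^{-2}+\frac1{4\kappa}+o(1).$$

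It follows that $s_n^2\to0$ if $2\kappa^2\le1$, and $s_n^2\to4\kappa-2/\kappa$ otherwise. Thus $R_n=\varepsilon_{n+1}^2/\varepsilon_n^2\to\max\{1/2,\kappa^2\}$. Now (3.1) gives the root factor $\max\{1/2,\kappa\}$. ■

From now on $\kappa>\kappa_*$. Put $w(s)=1/|f'(s)|$ for $|s|\ne1$, and

$$w(\pm1)=\frac1{|f'(1-)|}+\frac1{|f'(1+)|}.$$

**Claim 3.7** *The products $\prod_{j<n}w(f^j(s))$ tend to zero uniformly on $I$.*

**Proof.** It suffices to show that $\int\log w\,d\mu<0$ for every ergodic invariant probability $\mu$. Indeed, $f$ is continuous and $\log w$ is bounded and upper semicontinuous. If the claim failed, a limit of empirical measures would be invariant with a nonnegative integral, and so would one of its ergodic components.

For the point mass at $0$, use $|f'(0)|=\sqrt2\kappa>1$. For any other ergodic $\mu$, a typical orbit avoids $0$. It visits $\{1\le t\le T\}$ with positive frequency, since $F(t)\ge Tt$ on $[0,1]$. A visit to $t=1$ is followed by one to $t=T$. It is therefore enough to find an even, positive, continuous function $v$ on $0<|s|\le\sqrt T$ such that $\hat w=wv/(v\circ f)$ satisfies

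$$\hat w\le1\ \text{ for }0<t<1,\qquad\sup_{1<t\le T}\hat w<1,\qquad\hat w(1)\hat w(\sqrt T)<1.\tag{3.6}$$

The factors $v/(v\circ f)$ telescope between visits, and points mapped to $0$ may be ignored.

*Case 1: $\kappa\ge2$.* Take $v=(M-t)^{-1/2}$. For $t\ne1$, the function $\hat w$ equals

$$
g:=\frac{q^2\sqrt\Gamma}J=\begin{cases}\dfrac{2+\kappa t}{2\kappa}\sqrt{\Gamma(t)},&t<1,\\[2mm]\dfrac{2t+\kappa}{2t+4\kappa+2}\sqrt{\Gamma(t)},&t>1.\end{cases}\tag{3.7}
$$

The first expression is at most $\sqrt3/2$, and the second is at most $3/4$ for $t\le T$. Also,

$$\hat w(1)\le\frac{\sqrt3}2\Big(\frac{2+\kappa}{2\kappa}+\frac{2+\kappa}{4+4\kappa}\Big)\le\frac{\sqrt3}2\cdot\frac43.$$

This proves (3.6).

*Case 2: $\kappa_*<\kappa<2$.* Put $t_*=4\kappa-2/\kappa$, so that $t_*-T=2(T-1)/\kappa>0$. Take $v=1/(|s|(t_*-t))$. The middle branch multiplies $t/(t_*-t)$ by $2\kappa^2$, so $\hat w=1$ there. On the outer branches $\hat w=1/\sigma(t)$, where

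$$\sigma(t)=X(t)\frac{t_*-t}{t_*-F(t)},\qquad X(t)=\frac{t|F'(t)|}{F(t)}=\frac{2t(t+1+2\kappa)}{|t-1-\kappa|(2t+\kappa)}.$$

The function $1/\sigma$ extends continuously to $[1,T]$.

For $1\le t<1+\kappa$, the quotient $X(t)/t=2/(1+\kappa-t)+2/(2t+\kappa)$ increases, because $2t+\kappa>\sqrt2(1+\kappa-t)$. For $1+\kappa<t\le T<2\kappa$, we have $t-1-\kappa<\kappa/2$ and $(t+1+2\kappa)/(2t+\kappa)\ge4/5$. Hence $X(t)/t>3/\kappa\ge X(1)$ there. Altogether,

$$X(t)\ge tX(1),\qquad X(1)=\frac{4(1+\kappa)}{\kappa(2+\kappa)}.$$

If $\kappa\le1$, then $T<1+\kappa$, and

$$T-F(t)=\int_1^t|F'|\le T(t-1)\frac{X(t)}t\le(T-1)X(t).$$

Therefore $1/\sigma\le1/X+\kappa/2\le3/8+1/2<1$.

If $1\le\kappa<2$, use $\sigma(t)\ge X(1)\,t(1-t/t_*)$. The right-hand side is concave. Its value at $T$ is $8\kappa^2/(2+\kappa)^2\ge8/9$ times its value at $1$. Since $t_*\ge2\kappa$,

$$\sigma(t)\ge\frac{16(1+\kappa)(2\kappa-1)}{9\kappa^2(2+\kappa)}=1+\frac{(2-\kappa)(9\kappa^2+4\kappa-8)}{9\kappa^2(2+\kappa)}>1.$$

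It remains to check the turning point. Substitution in (2.2) yields $(t_*-F(T))/(t_*-T)=(19\kappa+6)/(9\kappa+2)$, and then

$$\hat w(1)=1+\frac\kappa{2+2\kappa},\qquad\sigma(T)=\frac{8\kappa(6\kappa^2+5\kappa+2)}{|2+3\kappa-3\kappa^2|\,(19\kappa+6)}.$$

For $5/6<\kappa\le1$, the expression for $\sigma(T)$ increases and exceeds $1.3$, while $\hat w(1)\le5/4$. For $1\le\kappa<2$, the inequality $|2+3\kappa-3\kappa^2|\le2\kappa$ gives $\sigma(T)>2$, while $\hat w(1)\le4/3$. As $\kappa_*>5/6$, this proves (3.6). ■

**Claim 3.8** *The map $f|_I$ has a symmetric acip $\nu$ such that, for almost every $s$, the averages of every even continuous function along the $f$-orbit of $s$ converge to its $\nu$-integral. All acips agree on even functions. The slow orbits in (iv) exist.*

**Proof.** Theorem 2.1 applies by Claim 3.7. The support of an ergodic acip is a forward invariant finite union of intervals. Its interior contains $1$ or $-1$. Otherwise every iterate of $f$ would be monotone on a component, which contradicts expansion. Distinct ergodic acips have supports with disjoint interiors, and $f$ is odd. So there are at most two, and if there are two they are mirror images. Let $\nu$ be their average.

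Next, the points $\pm\sqrt{t_-}$ form a 2-cycle of $f$. The point $(\sqrt{t_-},0)$ is fixed by the smooth extension of $Q^2$. Its eigenvalues are $f'(\sqrt{t_-})^2>1$, along the $s$-axis, and $q(\sqrt{t_-})^2=1-b/t_-\in(0,1)$. Its stable curve is transversal to that axis. Since $t_-<4\kappa$, this curve contains points of $\Omega$ arbitrarily close to $p$.

By (3.1) and (3.2), the root factor of these points is $\sqrt{1-b/t_-}$. This exceeds $1-1/(1+\kappa)$, because $t_-=2(1+\kappa)^2/M>(1+\kappa)/2$. ■

The errors in (3.2) are amplified by $f$, so the passage from $f$ to $Q$ needs a separate argument.

**Claim 3.9** *For almost every $u^0\in\Omega\cap U$, we have $|s_n|\ge n^{-2}$ for all large $n$, and*

$$\frac1n\sum_{j<n}\psi(s_j)\to\int\psi\,d\nu\tag{3.8}$$

*for every even continuous $\psi$. Consequently, (ii) holds.*

**Proof.** Constants in this proof may depend on $K$ and $\kappa$. By (3.2) and (3.5), the set

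$$\Sigma=\{s\in I,\ \varepsilon>0,\ V\le v_0\}$$

is invariant for small $v_0$, and $\varepsilon_n\to0$ uniformly on it. Every orbit enters $I\times(0,\sqrt{v_0/M}]\subset\Sigma$. By Claim 3.4 and Fubini's theorem, it suffices to treat almost every point of each horizontal segment $I\times\{\varepsilon\}$ of this rectangle.

*Step 1: Arcs.* By Claim 3.7 and (2.3), we can choose $\ell$ such that, on $I$,

$$\prod_{j<\ell}w\circ f^j\le\frac18,\qquad\prod_{j<\ell}q\circ f^j\le1.$$

Call a word $\omega$ of $\ell$ branch labels *allowed at $s$* if the $f$-orbit of $s$ follows it, with both adjacent labels permitted at $\pm1$. Points close to $(s,0)$ can follow only such words. The corresponding compositions are smooth and have the form

$$\big(f_\omega(s)+O(\varepsilon),\ \varepsilon(q_\omega(s)+O(\varepsilon))\big).$$

By the definition of $w$, the sum of $1/|f_\omega'(s)|$ over the allowed words is at most $1/8$.

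An *arc* will mean a graph $\varepsilon=\varepsilon(s)$ in $\Sigma$ with $|\varepsilon'|\le\zeta$ and $|\varepsilon''|\le C_0$. Cover $I$ by finitely many small neighborhoods as above. Then choose, in this order, $\zeta$ small, $C_0$ large and $v_0$ small. We obtain $\eta>0$ with the following properties.

* (a) The points of an arc that follow a given word form a subarc, which $Q^\ell$ maps onto an arc. The induced map of $s$-coordinates has derivative of modulus at least $4$ and uniformly bounded second derivative.
* (b) If the arc has $s$-length at most $\eta$, the suprema of the reciprocal moduli of these derivatives sum to at most $1/4$.

Indeed, the induced derivative is $f_\omega'+O(\zeta+\varepsilon)$. The chain rule bounds the new slope by $\zeta/2+O(\varepsilon)$ and the new second derivative by $C_0/2+O(1)$. The intermediate images have slopes $O(\zeta)$, so they cross each switching curve at most once. The number $\eta$ is a Lebesgue number of the cover.

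*Step 2: Growth.* Parametrize the initial segment by $I$. A *cylinder of generation $j$* is a maximal interval $Y\subset I$ of points with the same labels for $j\ell$ steps. We discard the countably many cylinders that are single points. Put

$$z(Y)=\sup_Y|ds_{j\ell}/ds_0|^{-1}.$$

By (a), the distortion of $s_{j\ell}$ on $Y$ is bounded by summing a geometric series. Hence $z(Y)\le C|Y|/|s_{j\ell}(Y)|$.

Apply (b) if $|s_{j\ell}(Y)|\le\eta$, and this last inequality otherwise. In either case the at most $3^\ell$ children $Y'$ of $Y$ satisfy $\sum z(Y')\le z(Y)/4+C|Y|$. For the descendants $r$ generations later, iteration gives

$$\sum z(Y')\le4^{-r}z(Y)+C_1|Y|.\tag{3.9}$$

Thus the images of Lebesgue measure under $s_{j\ell}$ have uniformly bounded densities. The same holds for all $s_n$, since the intermediate derivatives are bounded away from zero. The Borel–Cantelli lemma gives $|s_n|\ge n^{-2}$ eventually, almost everywhere.

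*Step 3: Averages.* Fix $\psi$ and $\tau>0$. Let $B_r\subset I$ be the set where the average of $\psi$ over $r\ell$ steps of $f$ differs from $\int\psi\,d\nu$ by more than $\tau$. By Claim 3.8, $|B_r|\to0$.

Call a cylinder of generation $(i+1)r$ *bad* if $s_{ir\ell}$ maps all of it into $B_r$. If $r$ is large, then for all large $i$ the average of $\psi(s_n)$ over $ir\ell\le n<(i+1)r\ell$ is within $3\tau$ of $\int\psi\,d\nu$ on every cylinder that is not bad. For one point of the cylinder this holds with $2\tau$, by (3.2) and the uniform decay of $\varepsilon_n$. By (a), the $s$-coordinates of the other points differ from those of this point by $O(4^{-j})$ at times at least $j\ell$ steps before the end of the block.

For $Y$ of generation $ir$, let $\beta(Y)$ count the bad cylinders of generations $r,2r,\ldots,ir$ that contain it. Summing over that generation, set

$$L_i=\sum e^{\beta(Y)/\tau}|Y|,\qquad Z_i=\sum e^{\beta(Y)/\tau}z(Y).$$

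The bad descendants of $Y$ in generation $(i+1)r$ have total length at most $z(Y)|B_r|$. Together with (3.9), this gives

$$L_{i+1}\le L_i+e^{1/\tau}|B_r|Z_i,\qquad Z_{i+1}\le e^{1/\tau}(4^{-r}Z_i+C_1L_i).$$

With $\alpha=e^{-1/\tau}/C_1$ and $r$ large, we get $L_{i+1}+\alpha Z_{i+1}\le2(L_i+\alpha Z_i)$. The cylinders with $\beta(Y)\ge\tau i$ therefore have total length $O((2/e)^i)$.

By Borel–Cantelli, almost every point has upper frequency of bad blocks at most $\tau$. The limiting error in (3.8) is then at most $3\tau+2\tau\sup_I|\psi|$. Letting $\tau\to0$ along a sequence, and using a countable dense family of functions $\psi$, proves (3.8).

Taking $\psi=\log q$ gives $\varepsilon_n^{1/n}\to\exp\int\log q\,d\nu$. By (3.1) and the lower bound on $|s_n|$, this is also the root factor of $\|u^n-p\|$. Finally, $q>1/\sqrt2$ except at $0$, and $R_n=q(s_n)^2+o(1)$. The function $q^2$ is piecewise smooth with only one critical point, so it maps $\nu$ to an absolutely continuous measure. ■

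**Claim 3.10** *Assertion (iii) holds.*

**Proof.** Here $\kappa$ is large and all constants are absolute. The invariance of $\nu$ and (2.3) give

$$2\log\rho(\kappa)=\int\log\Gamma(s^2)\,d\nu(s).\tag{3.10}$$

On $[-\sqrt T,\sqrt T]$ substitute $s=\sqrt M\sin\varphi$. Then $f$ becomes a map $G$ with $1/|G'|=g\le\sqrt3/2$, where $g$ is given by (3.7), and

$$\cos^2G(\varphi)=\frac\Gamma{q^2}\cos^2\varphi\le2\cos^2\varphi.\tag{3.11}$$

Let $h=h_\kappa$ be the density of $\nu$ in this variable, extended by zero. It has bounded variation and satisfies

$$h(\varphi)=\sum_{G(\chi)=\varphi}g(\chi)h(\chi)\quad\text{almost everywhere.}\tag{3.12}$$

*Step 1: The variation of $h_\kappa$ is bounded uniformly in $\kappa$.* Let $|dh|$ be the variation measure, and let $h_0$ be the essential supremum of $h$ on $[-1,1]$. Put

$$E=\{\varphi:\kappa^{-1/2}\le t\le\kappa^{1/2}\}\subset[-1,1].$$

On $E$ we have $q^2\ge\sqrt\kappa/4$, so $\cos^2G\le4\kappa^{-1/2}$. Also, $E$ consists of four intervals on which $g$ is monotone with values in $[0,1]$.

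For $t<\kappa^{-1/2}$, the variation of $g$ is $O(\kappa^{-1/2})$. For $t>\kappa^{1/2}$, the rational factor in (3.7) has $\varphi$-derivative of modulus at most $4$, and $\sqrt\Gamma$ has variation $O(\kappa^{-1/2})$.

Apply the product rule to each branch in (3.12). The turning points contribute four boundary terms, each at most $h_0$. At the outer endpoints, the jump of $gh$ is $g$ times the jump of $h$. For continuous $0\le\psi\le1$ we obtain

$$
\int\psi\,|dh|\le\int g\,(\psi\circ G)\,|dh|+4+C\kappa^{-1/2}\|h\|_\infty+8h_0\sup_E\psi\circ G.\tag{3.13}
$$

Take $\psi=1$. Since $\|h\|_\infty\le\operatorname{var}h$, this gives $\operatorname{var}h\le C(1+h_0)$ for large $\kappa$.

Next take $\psi=\cos^{1/4}\varphi$. By (3.11),

$$g\,(\psi\circ G)\le2^{1/8}\tfrac{\sqrt3}2\,\psi\le0.95\,\psi,\qquad\sup_E\psi\circ G=O(\kappa^{-1/16}).$$

Therefore

$$h_0\le\tfrac12+|dh|([-1,1])\le C+C\kappa^{-1/16}h_0.$$

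Thus $h_0$, $\operatorname{var}h$ and $\|h\|_\infty$ remain bounded as $\kappa\to\infty$.

*Step 2: $h_\kappa\to1/\pi$ in $L^\infty_{\rm loc}(-\pi/2,\pi/2)$.* By (2.1), the two outer branches of $G$ converge to those of the map $G_\infty$ given by

$$\tan G_\infty(\varphi)=\frac14\Big(3y-\frac1y\Big),\qquad y=\tan\varphi.$$

Both branches of $G_\infty$ are onto, and

$$g_\infty:=\frac1{G_\infty'}=\frac{1+8\sin^2\varphi}{4+8\sin^2\varphi}=\frac{9y^2+1}{12y^2+4}\le\frac34.$$

The two preimages of a point have tangents $y$ and $-1/(3y)$, and their weights satisfy

$$\frac{9y^2+1}{12y^2+4}+\frac{3y^2+3}{12y^2+4}=1.$$

So $1/\pi$ is an invariant density. This is the classical invariance of a Cauchy law under a map of Boole type. By Theorem 2.1 it is the only invariant density.

On compact subsets of $(-\pi/2,\pi/2)$, the outer inverse branches of $G$ converge in $C^1$ to those of $G_\infty$. By (3.7) and (3.11), the middle inverse branch has derivative of modulus at most $2/(\kappa\cos^2\varphi)$. Step 1, Helly's selection theorem and (3.12) now show that $h_\kappa\to1/\pi$ in $L^1$.

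Given any sequence $\kappa\to\infty$, pass to a subsequence along which $|dh_\kappa|$ converges weakly to a finite measure $\mu$. For $|\varphi|<\pi/2$, put

$$\lambda(\varphi)=\lim_{\eta\downarrow0}\ \limsup_\kappa\ \operatorname*{ess\,sup}_{|\chi-\varphi|<\eta}|h_\kappa(\chi)-1/\pi|.$$

Convergence in $L^1$ implies $\lambda(\varphi)\le\mu(\{\varphi\})$, so $\sum_\varphi\lambda(\varphi)<\infty$. From (3.12),

$$\lambda(\varphi)\le\frac34\sum_{G_\infty(\chi)=\varphi}\lambda(\chi).$$

Summing over $\varphi$ gives $\sum\lambda\le\frac34\sum\lambda$. Hence $\lambda=0$, as required.

*Step 3: The constant.* As $\kappa\to\infty$, we have $M-4\kappa\to24/7$ and $b\to2/7$. Thus $\Gamma(s^2)$ tends to $(7+3s^2)/14$ for $|s|\le1$, and to $1-2/(7s^2)$ for $|s|\ge1$. Moreover, $|\log\Gamma(s^2)|\le C\min\{1,s^{-2}\}$.

The range $|\varphi|\ge\pi/4$ contributes $O(1/\kappa)$ to (3.10). On the remaining range use $d\varphi=ds/\sqrt{M-s^2}$, Steps 1 and 2, and dominated convergence. This gives

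$$
\lim_{\kappa\to\infty}\big(-2\sqrt\kappa\log\rho(\kappa)\big)=\frac1\pi\left[-\int_0^1\log\frac{7+3s^2}{14}\,ds-\int_1^\infty\log\Big(1-\frac2{7s^2}\Big)ds\right].
$$

Integration by parts evaluates the two terms in brackets as

$$\log\tfrac75+2-2\sqrt{\tfrac73}\arctan\sqrt{\tfrac37}\qquad\text{and}\qquad\log\tfrac57+2\sqrt{\tfrac27}\operatorname{artanh}\sqrt{\tfrac27}.$$

Their sum is $2\pi c_*$, which proves (iii). ■

Claims 3.4–3.10 establish Theorem 3.3. ■

## 4 Applications

### 4.1 Balls

If $K$ is a disc, the almost everywhere assertions hold on all of $\Omega$, so any iterate $x^n$ with $n\ge2$ may be displaced. To see this, write $\Omega$ in normalized polar coordinates $(r,\alpha)$ as

$$0<r<(1+1/\kappa)\cos\alpha-1/\kappa.$$

The branch formulas (3.3) are real analytic on this connected set, or on its two connected halves $\pm\alpha>0$. By Claim 3.4 their Jacobians do not vanish identically. Preimages of null sets are therefore null throughout $\Omega$, and every orbit enters $U$.

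For a ball in a Hilbert space of dimension at least two, the orbit stays in a plane through $x^1$, $u^0$ and the center. The theorem applies in each such plane, with $\kappa$ equal to $\operatorname{dist}(x^1,K)$ divided by the radius.

### 4.2 The Convex Feasibility Problem

Consider [5, Algorithm 3.1] with all $A_i=0$ and all $\gamma_i^n=1/2$. Suppose that $K_1$ satisfies Condition 3.2 and that $p=P_{K_1}(x^1)$ lies in the interior of each of $K_2,\ldots,K_N$. Near $p$, the cuts belonging to these other sets are the whole space. The algorithm then coincides with (1.1), and Theorem 3.3 applies to restart points in $\Omega$ sufficiently close to $p$.

The exact orbit is again $p+2^{1-n}(x^1-p)$. Indeed, $p\in K_i$ implies that the midpoint of $x$ and $p$ belongs to the $i$-th cut at $x$.

### 4.3 The two-disc computation

Example 1.2 is of this type, with $p=(1,1)/\sqrt2$ and $\kappa\approx3.243$. The exact tenth iterate is approximately $(0.7116,0.7116)$, while [5, Table 2] reports approximately $(0.7260,0.6974)$. The differences between the two coordinates in rows 7 to 10 are

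$$-0.00107,\qquad0.00291,\qquad-0.00901,\qquad0.02869.$$

Their successive ratios are about $-2.7$, $-3.1$ and $-3.2$. This agrees with the limiting multiplier $-\kappa$ of the middle branch of (3.4). The table thus shows a computational error escaping from the repelling point $s=0$, and it ends before the chaotic motion begins.

Our theorem concerns one displacement followed by exact steps. It makes no assertion about errors committed at every step, other relaxation parameters, nonzero operators, or corner solutions such as the one in [5, Case 4.1].
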